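# Which Context-Independent Subset Choices Are Rational?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic choice model is context-independent if the odds of two choices do not depend on which other objects are offered. When a single object is chosen, every such model can be explained by maximizing a random ranking. We ask what remains of this classical fact when $k\ge2$ objects are chosen and all $k$-sets have positive probability. On at least $k^2+8k+1$ objects, we obtain a complete answer. The top-$k$ sets of a random ranking are context-independent only if they treat all objects but at most one alike, and every context-independent model of this kind occurs. We then allow any mixture of path-independent choice functions, and assume that objects can be replicated. Context-independence now forces the model to factor through a sum-pooled embedding of dimension at most $k^2$. As a consequence, no logit model with a capacity $k\ge 2$ and unequal utilities is rational even in this weak sense. Among continuous weights that depend on the total utility of the chosen set, exactly the affine ones are.

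## 1 Introduction

Two notions of consistency underlie most probabilistic models of choice in economics, psychology and machine learning. The first concerns the decision maker, who is supposed to rank the objects, possibly at random, without regard to the set on offer. The second concerns the data, in which the odds of two choices should not change with that set. For singleton choice, the second notion implies the first [3, 11]. The multinomial logit model satisfies both with arbitrary utilities, which makes it the usual baseline for measuring context effects.

Pfannschmidt, Gupta, Haddenhorst and Hüllermeier [14, Section 3] extend the second notion to subset choice and call it *context-independence*. They describe three ways of generating choices: the multinomial logit model, independent inclusion of objects, and selection from a random ranking, notably of its first $k$ entries for a fixed or random $k$. For the first two, they note that context-independent utilities give context-independent probabilities. They make no such statement for the third.

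This leads to our question: *which context-independent subset choices can arise from preferences that do not depend on the context?* Particular ranking distributions are easily seen to fail. However, a distribution on the rankings of $n$ objects has $n!-1$ parameters, so one might expect another one to play the role of the logit model. We show that none does.

- **One ranking.** For $k\ge2$ and $n\ge k^2+8k+1$, we determine all positive, context-independent top-$k$ models. They are uniform, except that one object may be favored or disfavored by an arbitrary factor (Theorem 4.1). If two values of $k$ occur, this exception disappears (Corollary 4.6).
- **Several rankings.** Suppose the decision maker collects the best objects of several random rankings, chooses at most $k$ objects, and faces objects that can be replicated. Then context-independence forces a sum-pooled representation of dimension at most $k^2$ (Theorem 5.1).
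- **Utility-based weights.** In this larger class, weights that multiply over the chosen objects remain impossible (Corollary 5.2). Weights that add are possible, and are the only continuous functions of total utility that are (Theorem 5.3).

After reviewing earlier work (Section 2) and fixing the model (Section 3), we treat one ranking in Section 4 and several rankings in Section 5.

## 2 Related Literature

Context-independence of singleton choices is the choice axiom of Luce [11]; see Cerreia-Vioglio et al. [5] for a recent treatment. Block and Marschak [3] showed that Luce's model comes from a random ranking. They also introduced the inclusion–exclusion inequalities that Falmagne [6] later proved to characterize random ranking models, and both of our arguments start from this device. Yellott [19] characterized the logit model among Thurstonian models, and we borrow his use of replicated objects in Section 5.

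The closest impossibility result we know says that ranking from the top and from the bottom by Luce's rule are compatible only under indifference [3, 11]. It concerns two specific ranking procedures, whereas Theorem 4.1 covers every distribution on rankings.

For subsets, Falmagne and Regenwetter [7] model an approval ballot as an initial segment of a random ranking, with an independent length and a fixed set of candidates. Benson et al. [2] use logit models on subsets. In survey sampling, the logit model on $k$-sets is known as conditional Poisson sampling [9], and top-$k$ choice with independent scores as order sampling [16]. Suitable order sampling designs are close to conditional Poisson sampling without being equal to it [4]. Moreover, conditional Poisson samples from two sets that differ in one object can be coupled so that at most one chosen object is exchanged [13]. Corollary 5.2 shows that such couplings cannot in general be realized for all sets at once. The additive design in Theorem 5.3 is that of Midzuno [12].

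Section 5 uses the connection between complete monotonicity and hyperbolic polynomials studied by Scott and Sokal [17] and, recently, by Wei [18]. We indicate there which steps come from that theory. To our knowledge, neither of the two classifications (Theorems 4.1 and 5.3) has been obtained before.

## 3 A Probabilistic Model of Subset Choice

Let $\mathcal X$ be a set of $n$ objects and $k$ a *capacity*. A *task* is a set $Q\subseteq\mathcal X$ with $|Q|\ge k$. We abbreviate $D\cup\{a,b\}$ by $Dab$ and $Q\setminus\{a\}$ by $Q-a$.

A *choice model* assigns to each task $Q$ a distribution $p(\cdot\mid Q)$ on the non-empty subsets of $Q$ with at most $k$ elements. It is *positive* if every $k$-subset of every task has positive probability. Following [14], it is *context-independent* if
$$p(C\mid Q)\,p(C'\mid Q')=p(C'\mid Q)\,p(C\mid Q')\qquad\text{whenever } C,C'\subseteq Q\cap Q'.$$
Taking $Q'=\mathcal X$, we see that a positive model is context-independent if and only if
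$$p(C\mid Q)=\frac{w(C)}{Z(Q)},\qquad Z(Q):=\sum_{C'\subseteq Q}w(C'), \tag{1}$$
for *weights* $w\ge0$ that are positive on $k$-sets and vanish on larger sets and on $\emptyset$.

Let $\succ$ be a random strict ranking of $\mathcal X$ with an arbitrary distribution. We write $A\succ B$ if every element of $A$ beats every element of $B$. The *top-$k$ model* of $\succ$ is given by
$$p(C\mid Q)=\Pr(C\succ Q\setminus C),\qquad C\subseteq Q,\ |C|=k.$$
The same ranking is used for all tasks, so the preferences themselves are free of context effects. The choice probabilities need not be.

**Example 3.1 (Plackett–Luce).** Rank $a,b,c,d$ by sampling without replacement with weights $2,1,1,1$, and let $k=2$.

| $Q$ | $p(\{a,b\}\mid Q)$ | $p(\{b,c\}\mid Q)$ | odds |
|---|---|---|---|
| $\{a,b,c\}$ | $5/12$ | $1/6$ | $5/2$ |
| $\{a,b,c,d\}$ | $7/30$ | $1/10$ | $7/3$ |

The odds change when $d$ is offered, although $d$ belongs to neither choice.

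## 4 Choices Based on One Ranking

In this section, weights vanish on sets of size different from $k$.

**Theorem 4.1.** *Let $k\ge2$ and $n\ge k^2+8k+1$. A positive, context-independent model is the top-$k$ model of a random ranking if and only if there are an object $s$ and a number $\lambda>0$ such that, up to a common factor,*
$$w(C)=\begin{cases}\lambda&\text{if } s\in C,\\ 1&\text{if } s\notin C.\end{cases}\tag{2}$$
*In this case, the ranking can be generated by independent random utilities.*

Some lower bound on $n$ is needed, because for $n=k+1$ every positive top-$k$ model is context-independent. Necessity of (2) follows from Propositions 4.3 and 4.4, and sufficiency from Proposition 4.5.

### 4.1 A Four-Point Identity

For $k=1$, the existence of a random ranking imposes only inequalities on the choice probabilities. For $k\ge2$, it also imposes equations. Define
$$\Gamma_{bd}(Q):=\frac1{Z(Q-b-d)}-\frac1{Z(Q-b)}-\frac1{Z(Q-d)}+\frac1{Z(Q)}.$$

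**Proposition 4.2.** *Suppose (1) is a positive top-$k$ model. Let $|D|=k-2$, let $a,b,c,d\notin D$ be distinct, and put $T=Dabcd$. For every $Q\supseteq T$,*
$$w(Dac)\Gamma_{bd}(Q)+w(Dbd)\Gamma_{ac}(Q)=w(Dad)\Gamma_{bc}(Q)+w(Dbc)\Gamma_{ad}(Q).\tag{3}$$

*Proof.* Let $B=Q\setminus T$. By inclusion–exclusion, $w(Dac)\Gamma_{bd}(Q)$ is the probability that the worst element of $Dac$ beats all of $B$ and is beaten by both $b$ and $d$. Equivalently, $T\succ B$ and the worst element of $T$ lies in $Dac$. Hence both sides of (3) equal
$$\Pr(T\succ B)+\Pr(T\succ B\text{ and the worst element of }T\text{ lies in }D).\qquad\square$$

### 4.2 The Weights Are Multiplicative

The equations (3) are non-linear in $\binom nk$ unknown weights, whose ratios may be arbitrarily large. We regard them as polynomial identities in the indicator vector of $Q\setminus T$ and extract the terms of highest degree.

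**Proposition 4.3.** *Let $k\ge2$ and $n\ge k^2+8k+1$. If positive weights satisfy all equations (3), then $w(C)=\prod_{y\in C}v_y$ for some numbers $v_y>0$.*

*Proof.* We work in the commutative algebra
$$\mathcal A=\mathbb R[t_y:y\in\mathcal X]\big/(t_y^2:y\in\mathcal X),$$
which has the basis $t^S=\prod_{y\in S}t_y$, $S\subseteq\mathcal X$. For $|E|\le k$ put
$$F_E=\sum_{C\supseteq E}w(C)\,t^{C\setminus E},\qquad F=F_\emptyset,\qquad G_{bd}=2F_bF_d-FF_{bd}.$$
A symbol such as $F_{Ebd}$ is zero if an object is repeated in its index. Note that $F_C=w(C)$ for $|C|=k$. Counting terms gives $\sum_y t_yF_{Ey}=(k-|E|)F_E$, and therefore
$$\sum_b t_bG_{bc}=(k+1)FF_c,\qquad \sum_{b,d}t_bt_dG_{bd}=k(k+1)F^2.\tag{4}$$

**Claim 4.3.1.** *For $|D|=k-2$ and any objects $a,b,c,d$,*
$$t^Dt_at_bt_ct_d\,F^6\big(F_{Dac}G_{bd}+F_{Dbd}G_{ac}-F_{Dad}G_{bc}-F_{Dbc}G_{ad}\big)=0.$$

*Proof.* If an object is repeated, the monomial in front is zero. Otherwise let $T=Dabcd$, and consider the ordinary polynomials
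$$z=\sum_Cw(C)t^{C\setminus T},\qquad z_b=\sum_{C\ni b}w(C)t^{C\setminus T},\qquad z_{bd}=\sum_{C\ni b,d}w(C)t^{C\setminus T}.$$
Their degrees are $k$, $k-1$ and $k-2$. Their leading forms are $F$, $F_b$ and $F_{bd}$, with the variables in $T$ set to zero. At the indicator vector of $Q\setminus T$,
$$\Gamma_{bd}(Q)=\frac{(2z-z_b-z_d)(z_bz_d-zz_{bd})+z_{bd}(z-z_b)(z-z_d)}{z\,(z-z_b)\,(z-z_d)\,(z-z_b-z_d+z_{bd})}.$$
The numerator has degree at most $3k-2$, and its part of that degree is $FG_{bd}$.

Nine factors occur in the denominators of (3): one for $Q$, four for the removal of one object, and four for the removal of two. Each has leading form $F$. Multiplying the difference of the two sides by all nine gives a polynomial of degree at most $8k-2$ that vanishes on $\{0,1\}^{\mathcal X\setminus T}$. Its part of degree $8k-2$ is $F^6$ times the bracket in the claim, with the variables in $T$ set to zero.

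A polynomial that vanishes on the cube reduces to zero under $t_y^2\mapsto t_y$. This reduction does not change the coefficient of a squarefree monomial of degree $8k-2$, since any other monomial with the same support has larger degree. Thus the part of degree $8k-2$ is zero in $\mathcal A$. Finally, multiplication by $t^T$ annihilates every term involving a variable in $T$. $\square$

**Claim 4.3.2.** *Let $\kappa_e=k(k-1)\cdots(k-e+1)/k^e$. For $1\le|E|=e\le k$,*
$$t^EF^{e+6}F_E=\kappa_e\,t^EF^7\prod_{y\in E}F_y.$$

*Proof.* Fix $E$ with $0\le e=|E|\le k-2$ and distinct $a,c\notin E$, and put $l=k-e$. Sum Claim 4.3.1 over all $D\supseteq E$ and all $b,d$. Using $\sum_{D\supseteq E}t^{D\setminus E}F_{Dyy'}=F_{Eyy'}$ and (4), we obtain
$$t^{Eac}F^6\Big[k(k+1)F^2F_{Eac}-(k+1)(l-1)F\,(F_{Ea}F_c+F_{Ec}F_a)+l(l-1)F_EG_{ac}\Big]=0.\tag{5}$$

The claim is trivial for sets of size one. For $E=\emptyset$, equation (5) reads
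$$2\,t_at_cF^7\big[kFF_{ac}-(k-1)F_aF_c\big]=0.$$
This is the claim for sets of size two. It also gives $t_at_cF^7G_{ac}=\frac{k+1}k\,t_at_cF^7F_aF_c$.

Now let $e\ge1$, and assume the claim for sizes $e$ and $e+1$. Multiply (5) by $F^e$ and substitute. Since $\kappa_el/k=\kappa_{e+1}$,
$$k(k+1)\,t^{Eac}F^{e+8}F_{Eac}=(k+1)(l-1)\,(2\kappa_{e+1}-\kappa_{e+1})\;t^{Eac}F^7\prod_{y\in Eac}F_y.$$
As $\kappa_{e+1}(l-1)/k=\kappa_{e+2}$, this is the claim for size $e+2$. $\square$

Let $T=Dabcd$ have $k+2$ elements and put $M=t^TF^{k+6}$. Claim 4.3.2 for sets of size $k$ yields
$$w(Dac)\,MF_b=w(Dbc)\,MF_a,\qquad w(Dad)\,MF_b=w(Dbd)\,MF_a.$$
Consequently,
$$\big[w(Dac)w(Dbd)-w(Dad)w(Dbc)\big]\,MF_a=0.$$
The element $MF_a$ has non-negative coefficients and degree
$$(k+2)+k(k+6)+(k-1)=k^2+8k+1\le n.$$
We can therefore find, outside $T$, pairwise disjoint sets of which $k+6$ have size $k$ and one has size $k-1$. By positivity, they contribute a positive coefficient to $MF_a$. So $MF_a\ne0$, and the bracket vanishes.

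Hence, for a $(k-1)$-set $E\subseteq\mathcal X-a-b$, the ratio $w(Ea)/w(Eb)$ is unchanged when one element of $E$ is exchanged. It is thus a constant $\rho(a,b)$. Choosing $E$ disjoint from three given objects shows $\rho(a,b)\rho(b,c)=\rho(a,c)$, so $\rho(a,b)=v_a/v_b$ for some positive $v$. Then $w(C)/\prod_{y\in C}v_y$ is invariant under exchanges and hence constant. Rescaling $v$ completes the proof. $\square$

### 4.3 One Exceptional Object

The smallest tasks in (3) now exclude almost all multiplicative weights.

**Proposition 4.4.** *Let $k\ge2$ and $n\ge k+2$. If the positive weights $w(C)=\prod_{y\in C}v_y$ satisfy (3), then at least $n-1$ of the $v_y$ are equal.*

*Proof.* Put $u_y=1/v_y$ and number the objects so that $u_1\ge\dots\ge u_n$. If the conclusion fails, then $u_1>u_{n-1}$ and $u_2>u_n$. Take $(a,b,c,d)=(1,n-1,2,n)$, any admissible $D$, and $Q=T$.

Equation (3) is invariant under rescaling of $w$. We may therefore assume $\sum_{y\in T}u_y=1$ and $w(T-y-z)=u_yu_z$. With $f_y=1/(1-u_y)$, we have $Z(T-y)=u_y/f_y$ and
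$$w(T-y-z)\,\Gamma_{yz}(T)=1-u_zf_y-u_yf_z+\frac{u_yu_z}{Z(T)}.$$
Since $f_y-f_z=(u_y-u_z)f_yf_z$, equation (3) becomes
$$(u_a-u_b)(u_c-u_d)\Big(\frac1{Z(T)}-f_af_b-f_cf_d\Big)=0.$$
The first two factors are positive, and $f_b,f_d>1$. Hence $Z(T)(f_a+f_c)<1$.

On the other hand, let $\delta=u_a-u_c\ge0$. As $u_y\le u_c$ for $y\ne a$,
$$2Z(T)=1-\sum_{y\in T}u_y^2\ \ge\ 1-u_a^2-u_c(1-u_a)=(1-u_a)(1+\delta).$$
It follows that
$$2Z(T)(f_a+f_c)\ge(1+\delta)\Big(2-\frac\delta{1-u_c}\Big)=2+\delta\,\frac{1-u_a-u_c}{1-u_c}\ge2,$$
a contradiction. $\square$

The remaining exception does occur, although Example 3.1 shows that the Plackett–Luce distribution does not produce it.

**Proposition 4.5.** *For all $n\ge k\ge2$ and $\lambda>0$, the weights (2) define the top-$k$ model of independent random utilities.*

*Proof.* Put $\beta=\lambda k$. Let $W$ be a product of $k+1$ independent variables with densities $r\omega^{r-1}$ on $(0,1)$, where $r$ runs through the list $1,\dots,k-1,\beta,\beta+1$. Then $\mathbb E W^j=\prod_r r/(r+j)$. The measure
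$$\mu(d\omega)=\frac{\Pr(W\in d\omega)}{(\beta+1)(1-\omega)^k}$$
therefore satisfies
$$\binom{j+k-1}{k-1}\int(1-\omega)^k\omega^j\,\mu(d\omega)=\frac{\beta}{(j+\beta)(j+\beta+1)},\qquad j=0,1,\dots$$
The probability that fewer than $k$ of $m\ge k-1$ independent uniform variables exceed $\omega$ is the negative binomial tail $\sum_{j\ge m-k+1}\binom{j+k-1}{k-1}(1-\omega)^k\omega^j$. Its integral with respect to $\mu$ telescopes to
$$\frac{\lambda k}{m+1+(\lambda-1)k}=\frac{\lambda\binom m{k-1}}{\lambda\binom m{k-1}+\binom mk}.\tag{6}$$
The case $m=k-1$ shows that $\mu$ is a probability measure.

Give $s$ a utility with law $\mu$ and all other objects uniform utilities on $(0,1)$, independently. Then (6) is the probability that $s$ is chosen from a task with $m$ other objects, as (2) requires. Symmetry among the other objects determines the remaining probabilities. $\square$

### 4.4 Choices of Random Size

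Suppose that the number of chosen objects is random and independent of the ranking, with a distribution that may depend on the task. If the resulting probabilities are context-independent, then so is the top-$k$ model for each size $k$ that has positive probability on all tasks with at least $k$ objects. Two such sizes leave no room for any preference.

**Corollary 4.6.** *Let $1\le k<k'$ and $n\ge k'^2+8k'+1$. If the top-$k$ and top-$k'$ models of a random ranking are both positive and context-independent, then both are uniform.*

*Proof.* For $s\notin B$, let $P_j(s,B)$ be the probability that fewer than $j$ elements of $B$ beat $s$. Counting those elements gives
$$P_{j+1}(s,B)=P_j(s,B)+\frac1j\sum_{y\in B}\big(P_j(s,B-y)-P_j(s,B)\big).\tag{7}$$

By Theorem 4.1, the top-$k'$ model has the form (2) with parameters $s',\lambda'$. For $k\ge2$, so does the top-$k$ model, with parameters $s,\lambda$.

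The same holds for $k=1$. In that case, the top-1 model with weights $v_y$ also arises from ordering independent exponential times with rates $v_y$. By (7), it determines the probability that $y$ is last in $Q$, which is therefore
$$\int_0^\infty e^{-\tau}\prod_{x\in Q-y}\big(1-e^{-\tau v_x/v_y}\big)\,d\tau.$$
Within $Q$, an object of larger weight is thus strictly less likely to be last. For $|Q|=k'+1$, all objects other than $s'$ are equally likely to be last, so their weights agree.

By (6) and (7), $P_{k'}(s,B)$ depends only on $m=|B|$. If $s'\ne s$ and $\lambda'\ne1$, its value for $m=k'$ would depend on whether $s'\in B$. We may therefore take $s'=s$.

Starting from (6), recursion (7) expresses $P_{k'}$ as a rational function of $m$ that vanishes at infinity and has a denominator of degree at most $k'$. For $k'\le m\le n-1$, it agrees with (6) for the parameters $k',\lambda'$. These are more than $k'$ points, so the two rational functions coincide. Expand
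$$P_j=\frac{\alpha_j}{m+1}+\frac{\beta_j}{(m+1)(m+2)}+O(m^{-3}).$$
By (7), neither $\alpha_j/j$ nor $\beta_j/(j(j+1))$ depends on $j$. Reading these quantities off (6) gives
$$\lambda=\lambda',\qquad \lambda(1-\lambda)\frac{k}{k+1}=\lambda'(1-\lambda')\frac{k'}{k'+1}.$$
Hence $\lambda=\lambda'=1$. $\square$

## 5 Choices Based on Several Rankings

One may object that a decision maker who picks several objects need not judge them by a single criterion. A choice function $\chi$, with $\emptyset\ne\chi(Q)\subseteq Q$ for non-empty $Q$, is *path independent* [15] if
$$\chi(Q\cup Q')=\chi(\chi(Q)\cup Q').$$
These are exactly the functions that collect the best objects of finitely many rankings [1]. They include top-$k$ choice and the Pareto fronts considered in [14]. We now allow arbitrary mixtures of them.

In return, we assume that objects can be replicated. Let $\mathcal T$ be a set of *types*, such as feature vectors. Let $w$ assign a non-negative weight to each multiset of between $1$ and $k$ types, and a positive weight to those of size $k$. Through (1), this defines a model on every finite set of typed objects, where types may repeat. We call $w$ *rationalizable* if, on each such set, there is a random path-independent $\chi$ with $\Pr(\chi(Q)=C)=p(C\mid Q)$ for all tasks $Q$.

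### 5.1 An Embedding of Bounded Dimension

For a type $u$, let $\phi(u)$ be the function $(u_2,\dots,u_k)\mapsto w(u,u_2,\dots,u_k)$.

**Theorem 5.1.** *Let $k\ge 2$ and let $w$ be rationalizable.*

1. *The functions $\phi(u)$, $u\in\mathcal T$, span a space of dimension at most $k^2$.*
2. *There is a polynomial $R$ on this space such that $Z(Q)=R\big(\sum_{y\in Q}\phi(y)\big)$ for all $Q$.*

In particular, $x$ is chosen from $Q$ with probability
$$1-\frac{R\big(|Q|\mu_Q-\phi(x)\big)}{R\big(|Q|\mu_Q\big)},\qquad \mu_Q=\frac1{|Q|}\sum_{y\in Q}\phi(y).$$
For each task size, this is a "First Aggregate Then Evaluate" representation in the sense of [14]. Its scoring function is rational, and its embedding dimension is bounded independently of the number of types.

We claim no novelty for the facts about polynomials in the proof, and prove them to keep the argument self-contained. The passage from a Laplace representation to a zero-free region follows Scott and Sokal [17, Corollary 2.3]. Their Theorem 1.9 contains the bound of Claim 5.1.2 for $k=2$; see Wei [18] on admissible exponents in higher degree. Claim 5.1.3 belongs to the classical theory of lower-order terms of hyperbolic polynomials [8].

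*Proof.* First fix $m$ types, and describe a set by its vector $\nu$ of type counts. Then
$$Z(\nu)=\sum_{1\le|\alpha|\le k}w(\alpha)\prod_u\binom{\nu_u}{\alpha_u}$$
is a polynomial. Its two highest homogeneous parts are
$$Z_k(\nu)=\frac1{k!}\sum w(u_1,\dots,u_k)\,\nu_{u_1}\cdots\nu_{u_k}$$
and
$$Z_{k-1}(\nu)=\frac{\sum w(u_1,\dots,u_{k-1})\,\nu_{u_1}\cdots\nu_{u_{k-1}}}{(k-1)!}-\frac{\sum w(u,u,u_3,\dots,u_k)\,\nu_u\nu_{u_3}\cdots\nu_{u_k}}{2\,(k-2)!},\tag{8}$$
where the sums run over tuples of types. Let $\mathbf 1=(1,\dots,1)$.

**Claim 5.1.1.** *There is a finite measure $\mu$ on $[0,\infty)^m$ such that*
$$Z(k\mathbf 1+z)\int e^{-\langle z,\xi\rangle}\mu(d\xi)=1\qquad\text{for all } z\in\mathbb C^m\text{ with all }\operatorname{Re}z_u>0.$$

*Proof.* Let $C\subseteq S$ with $|C|=k$, and let $Y$ be disjoint from $S$. Suppose $\chi(S)=C$ and $B\subseteq Y$. By path independence, $\chi(S\cup B)=C$ holds if and only if $\chi(Cy)=C$ for all $y\in B$. Inclusion–exclusion gives
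$$w(C)\sum_{B\subseteq Y}\frac{(-1)^{|B|}}{Z(S\cup B)}=\Pr\big(\chi(S)=C,\ \chi(Cy)\ne C\text{ for all }y\in Y\big)\ge0.$$
Thus $h(z)=1/Z(k\mathbf 1+z)$ satisfies $(-1)^{|\alpha|}\Delta^\alpha h\ge0$ on $\mathbb N_0^m$ for all forward differences $\Delta^\alpha$.

By the theorem of Hildebrandt and Schoenberg [10], such a sequence is the moment sequence of a finite measure on $[0,1]^m$. Restrict that measure to $(0,1]^m$ and substitute $e^{-\xi_u}$ for its coordinates. This gives the asserted identity for $z\in\{1,2,\dots\}^m$.

The left-hand side is holomorphic and of polynomial growth. By Carlson's theorem, such a function on a right half-plane is determined by its values at the integers there. We apply this to one coordinate at a time. $\square$

**Claim 5.1.2.** *For every $\eta\in\mathbb R^m$, there are real numbers $\lambda_j=\lambda_j(\eta)$ with*
$$Z_k(s\mathbf 1+r\eta)=Z_k(\mathbf 1)\prod_{j=1}^k(s+r\lambda_j).\tag{9}$$
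*The set $L$ of those $\eta$ for which all $\lambda_j$ vanish is a subspace of codimension at most $k^2$.*

*Proof.* Tilt $\mu$ by $e^{-N\langle\mathbf 1,\xi\rangle}$, normalize it, and dilate it by $N$. This shows that
$$\eta\mapsto \frac{Z((k+N)\mathbf 1)}{Z((k+N)\mathbf 1+iN\eta)}$$
is a characteristic function, and in particular has modulus at most one. Letting $N\to\infty$ gives $|Z_k(\mathbf 1+i\eta)|\ge Z_k(\mathbf 1)>0$. By Lévy's continuity theorem, there is a random vector $\xi$ with
$$\mathbb E\,e^{-i\langle\eta,\xi\rangle}=\frac{Z_k(\mathbf 1)}{Z_k(\mathbf 1+i\eta)}.$$
A non-real root $a+ib$ of $s\mapsto Z_k(s\mathbf 1+\eta)$ would give $Z_k(\mathbf 1-i(\eta+a\mathbf 1)/b)=0$ by homogeneity. This proves (9).

Comparing characteristic functions, $(\langle\mathbf 1,\xi\rangle,\langle\eta,\xi\rangle)$ has the law of $(\sum_jE_j,\sum_j\lambda_jE_j)$, where the $E_j$ are independent standard exponential variables. Put $\zeta=\xi/\langle\mathbf 1,\xi\rangle$. Then $\langle\eta,\zeta\rangle$ is distributed as a uniformly random convex combination of the $\lambda_j$, so
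$$q(\eta):=\mathbb E\langle\eta,\zeta\rangle^2=\frac{(\sum_j\lambda_j)^2+\sum_j\lambda_j^2}{k(k+1)}\ \ge\ \frac{\max_j\lambda_j^2}{k^2}.$$
The inequality follows from the Cauchy–Schwarz bound $\lambda_i^2\le k\big((\sum_j\lambda_j)^2+\sum_{j\ne i}\lambda_j^2\big)$.

Hence $L$ is the kernel of the positive semidefinite form $q$. Moreover, $\langle\eta,\zeta\rangle^2\le k^2q(\eta)$ holds almost surely for all rational $\eta$ at once, and then for all $\eta$ by continuity. Let $\eta_1,\dots,\eta_\ell$ be $q$-orthonormal, where $\ell=\operatorname{codim}L$. The choice $\eta=\sum_i\langle\eta_i,\zeta\rangle\eta_i$ yields $\sum_i\langle\eta_i,\zeta\rangle^2\le k^2$. Taking expectations gives $\ell\le k^2$. $\square$

**Claim 5.1.3.** *For all $\eta\in L$ and $\nu\in\mathbb R^m$, we have $Z(\nu+\eta)=Z(\nu)$.*

*Proof.* Write $Z(\nu+s\mathbf 1+r\eta)=\sum_{j=0}^ka_j(r)s^{k-j}$. By (9), $a_0=Z_k(\mathbf 1)$ and $\deg a_j\le j-1$ for $j\ge1$. It suffices to show that every $a_j$ is constant.

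Otherwise, $\rho=\max_{j\ge1}(\deg a_j)/j$ lies in $(0,1)$. Let $b_j$ be the coefficient of $r^{\rho j}$ in $a_j$, taken to be zero if $\rho j$ is not an integer. The polynomial $g(\sigma)=\sum_jb_j\sigma^{k-j}$ has a non-zero root, and its roots sum to zero because $b_1=0$.

Put $\varepsilon_\pm=e^{\pm i\pi\rho/2}$, and substitute $r=\pm iN$ and $s=\varepsilon_\pm N^\rho\sigma$. After division by $(\varepsilon_\pm N^\rho)^k$, the resulting polynomial in $\sigma$ converges to $g$ as $N\to\infty$. By Claim 5.1.1, the real parts of the roots $s$ are bounded above, uniformly over imaginary $r$. Hence every root $\sigma$ of $g$ satisfies $\operatorname{Re}(\varepsilon_\pm\sigma)\le0$.

Since the roots sum to zero, equality holds for both signs. But $\varepsilon_+$ and $\varepsilon_-$ are linearly independent over $\mathbb R$. So all roots of $g$ vanish, a contradiction. $\square$

By Claim 5.1.3 and (9), $L$ consists exactly of the directions along which $Z_k$ is constant. Differentiating $Z_k$, these are the $\eta$ for which $\sum_u\eta_u\phi(u)$ vanishes on all tuples of the $m$ chosen types. Finitely many linearly independent functions remain independent on some finite set of arguments, so Claim 5.1.2 proves the first assertion.

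For the second, fix finitely many types whose images under $\phi$ span the whole space. On any finite set of types containing them, Claim 5.1.3 shows that $Z$ is a polynomial in $\sum_u\nu_u\phi(u)$. This polynomial is already determined by the fixed types. $\square$

### 5.2 Utility-Based Weights

The independent-inclusion model of [14] has weights $\prod_{y\in C}v_y$, with $v_y=e^{U(y)}$, on all non-empty sets. It is a mixture of path-independent choice functions: let each object repeatedly toss a coin with odds $v_y$, and choose those objects in $Q$ whose first success comes earliest. Imposing any capacity $k\ge2$ destroys this property.

**Corollary 5.2.** *Let $k\ge2$ and $w(C)=\gamma_{|C|}\prod_{y\in C}v_y$ for $1\le|C|\le k$, where $v_y>0$, $\gamma_j\ge0$ and $\gamma_k>0$. If two types have different values of $v$, then $w$ is not rationalizable.*

*Proof.* Restrict attention to these two types, and suppose $w$ is rationalizable. Here $\phi(u)$ is $v_u$ times a fixed function. By Theorem 5.1, $Z$ is a polynomial in $\ell(\nu)=\sum_u\nu_uv_u$. However, (8) gives
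$$Z_{k-1}=\gamma_{k-1}\frac{\ell^{k-1}}{(k-1)!}-\gamma_k\frac{\ell^{k-2}}{2\,(k-2)!}\sum_u\nu_uv_u^2.$$
This is a function of $\ell$ only if $(v_u^2)_u$ is proportional to $(v_u)_u$, that is, if the two values agree. $\square$

It is natural to try another function in place of the exponential. For $k=1$, every positive function would do. For $k\ge2$, only one family remains.

**Theorem 5.3.** *Let $k\ge2$, let the types be utilities in $(0,\infty)$, and let $\psi:(0,\infty)\to(0,\infty)$ be continuous. Put $w(u_1,\dots,u_k)=\psi(u_1+\dots+u_k)$, and give smaller sets weight zero. Then $w$ is rationalizable if and only if $\psi$ is affine.*

*Proof.* Suppose first that $\psi$ is affine. Then $w(C)=\sum_{y\in C}v_y$, where $v_y=\psi(ku)/k>0$ for an object $y$ of type $u$. Draw a Plackett–Luce ranking with weights $v$ and, independently, a uniform ranking. From $Q$, choose the best object under the first ranking. Then add the best remaining objects under the second, until $\min(k,|Q|)$ are chosen. This is Midzuno's scheme [12], and
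$$\Pr(\chi(Q)=C)=\binom{|Q|-1}{k-1}^{-1}\,\frac{\sum_{y\in C}v_y}{\sum_{y\in Q}v_y}=\frac{w(C)}{Z(Q)}.$$
A chosen object stays chosen when other objects are removed, because no new competitor enters the second stage. For $S=Q\cup Q'$ and $S'=\chi(Q)\cup Q'$, this gives first $\chi(S)\subseteq S'$ and then $\chi(S)\subseteq\chi(S')$. Since $|\chi(S')|\le|\chi(S)|$, the two are equal, and $\chi$ is path independent.

Conversely, let $w$ be rationalizable.

**Claim 5.3.1.** *The function $\psi$ is a polynomial.*

*Proof.* By Theorem 5.1, the translates $\psi(u+\cdot)$, $u>0$, span a finite-dimensional space $V$ of functions on $(0,\infty)$. The shifts form a continuous semigroup on $V$, and so are given by a matrix exponential. Hence
$$\psi(s)=\sum_{\omega\in\Omega}q_\omega(s)e^{\omega s}$$
for a finite set $\Omega\subset\mathbb C$ and non-zero polynomials $q_\omega$.

Let $\eta$ be finitely supported, with $\sum_u\eta_uf(u)=0$ for all $f\in V$. Then $\sum_u\eta_u\phi(u)=0$, so $Z_{k-1}$ is constant along $\eta$ by Theorem 5.1. Differentiating (8) along $\eta$, at the unit vector of the type $u=1$, gives
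$$\sum_u\eta_u\psi(2u+k-2)+(k-2)\sum_u\eta_u\psi(u+k-1)=0.$$
The second sum is zero. Thus $u\mapsto\psi(2u+k-2)$ is annihilated by every $\eta$ that annihilates $V$. As $V$ is finite-dimensional, this function belongs to $V$. Comparing exponents gives $2\Omega\subseteq\Omega$, so $\Omega=\{0\}$. $\square$

Let $\psi$ have degree $d$, and fix $d+1$ distinct types. Up to a positive factor, the Hessian of $Z_k$ at $\mathbf 1$ has entries $\Psi(u+u')$, where
$$\Psi(s)=\sum_{u_3,\dots,u_k}\psi(s+u_3+\dots+u_k)=\sum_{j=0}^d\Psi_js^j,\qquad\Psi_d>0.$$
In the coordinates $\sum_u\eta_uu^i$, $0\le i\le d$, its quadratic form has the matrix $\big(\binom{i+j}i\Psi_{i+j}\big)_{i,j}$. The entries are positive for $i+j=d$ and zero for $i+j>d$. Shrinking the entries with $i+j<d$ to zero keeps the matrix non-singular. It therefore has as many positive eigenvalues as its antidiagonal part, namely $\lfloor d/2\rfloor+1$.

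On the hyperplane $\langle\nabla Z_k(\mathbf 1),\eta\rangle=0$, equation (9) gives $\sum_j\lambda_j=0$, and the Hessian form equals $-Z_k(\mathbf 1)\sum_j\lambda_j^2\le0$. So the Hessian has at most one positive eigenvalue, and $d\le1$. $\square$

## 6 Conclusion and Future Work

In singleton choice, context-independent preferences and context-independent probabilities are compatible with arbitrary differences between the objects. We have shown that this ends as soon as two objects are chosen. On sufficiently many objects, a positive top-$k$ model that does more than single out one object must exhibit context effects, whatever the distribution of the ranking. Context-dependence in such data is therefore not, by itself, evidence that preferences respond to the task. It also gives a reason to use context-dependent learners such as those of [14] when every decision maker follows a fixed ranking.

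Several questions remain open. We do not know the smallest number of objects for which Theorem 4.1 holds, or the classification when some $k$-sets have probability zero. Theorem 5.1 gives necessary conditions only, and we do not know whether dimension $k^2$ is attained by rationalizable weights. Finally, all our results concern exact context-independence. For learning, it would be useful to know how small the unavoidable context effects can be made.
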